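\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\Empcov}{\widehat{\mathbb{C}}\mathrm{ov}}
\newcommand{\Feas}{\mathcal{P}}

\title{Adaptive Truncation in Monte Carlo Policy Evaluation:\\
a Short Proof of the RIDO Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo evaluation of a policy can be made more accurate by spending the
simulation budget on trajectories of different lengths. The RIDO algorithm of
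Poiani, Nobili, Metelli and Restelli chooses these lengths online. Their main
theorem compares its error surrogate with the variance of the best deterministic
schedule, and the proof uses twelve lemmas and four auxiliary optimization
problems. Can the comparison be made directly? In this paper, we show that it
can. We scale the optimal schedule down to the size of one mini-batch and raise
to $1$ the entries that fall below $1$. A summation by parts shows that the
second operation never increases the variance, even when rewards are negatively
correlated. This explicit comparator replaces all the auxiliary problems and
yields the full theorem, with a smaller constant in the lower-order term. As a
by-product, we show that the term of the bound due to negative covariances,
whose necessity was left open, is caused by the rounding rule of the algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

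In Reinforcement Learning \citep[RL,][]{sutton2018}, the expected return of a
policy is often estimated by Monte Carlo (MC) simulation with a budget of
$\Lambda$ transitions. If the simulator can be reset, not every trajectory has to
reach the horizon $T$. \citet{poiani2023} used this freedom to design a schedule
of \emph{truncated} trajectories from the discount factor.
\citet{poiani2024} then introduced Robust and Iterative Data collection strategy
Optimization (RIDO), which spends the budget in mini-batches and plans each of
them from the rewards seen so far.

A deterministic schedule with $n_t$ samples at step $t$ has variance
$\sum_t f_t/n_t$, where the coefficients $f_t$ depend on the unknown covariances
of the rewards. The main result of \citet[Theorem~4.1]{poiani2024} concerns this
expression evaluated at the schedule of RIDO. With high probability, it is at most
a constant times the optimal variance, plus a term involving the negative $f_t$.
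To prove this, one needs a schedule for a \emph{single} mini-batch that is about
as efficient as the optimal schedule for the whole budget. Scaling the optimum
down is not enough, because each mini-batch must sample each step at least once.
The natural repair is to add the missing samples, and two examples show why this
needs an argument.

\begin{example}\label{exe:1}
If rewards at different steps are independent, all the $f_t$ are non-negative.
Additional samples can only reduce the variance, wherever they are placed.
\end{example}

\begin{example}\label{exe:2}
Let $T=3$, let the first reward $R_0$ be uniform on $\{0,1\}$, and let
$R_1=1-R_0$ and $R_2=0$. As the discount factor tends to $1$, the variance of the
schedule $(2,2,1)$ tends to $0$, while that of $(3,2,1)$ tends to $1/24$. One
additional sample destroys the cancellation between the first two steps.
\end{example}

The original proof handles this lack of monotonicity by studying the structure of
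optimal solutions and passing through auxiliary problems with four different
budgets. Our starting point is that the missing samples all lie at the
\emph{end} of the horizon, and raising the end of a schedule to a common level
is always harmless.

\textbf{Original Contributions and Outline}~~After recalling the setting and the
algorithm (Section~\ref{sec:prelim}), we turn this observation into an explicit
comparator (Section~\ref{sec:comparator}). From it we obtain the theorem of
\citet{poiani2024}, for the same algorithm and under the same hypotheses
(Section~\ref{sec:analysis}). The proof, given in Appendix~\ref{app:main},
consists of three short lemmas and a final computation. It covers the
convex reformulation and the rounding that RIDO performs, and it uses no external
results besides two standard concentration inequalities. A separate result, not
needed for the proof, explains the term due to the negative $f_t$
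(Section~\ref{sec:negative}). Section~\ref{sec:related} identifies the
ingredients that come from earlier work.

\section{Backgrounds and Notation}\label{sec:prelim}

We adopt the setting of \citet{poiani2024}. Time indices range over
$\{0,\dots,T-1\}$.

\textbf{Markov Decision Processes}~~A fixed policy $\pi$ in a Markov Decision
Process generates a random vector of rewards $(R_0,\dots,R_{T-1})\in[0,1]^T$. A
trajectory of length $h$ costs $h$ transitions and reveals the first $h$ entries
of a fresh independent copy of this vector. The quantity to estimate is
$J(\pi)=\E[\sum_t\gamma^tR_t]$, where $\gamma\in(0,1]$. We define
\begin{align*}
f_t\coloneqq\gamma^{2t}\Var(R_t)+2\sum_{t'>t}\gamma^{t+t'}\Cov(R_t,R_{t'}),
\qquad D\coloneqq\sum_{t:f_t<0}|f_t|,
\qquad H\coloneqq\sum_t\gamma^t .
\end{align*}

\textbf{Data Collection Strategy}~~A \emph{schedule} is a real vector $\bm x$ with
$x_0\ge\dots\ge x_{T-1}>0$. We write
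\begin{align*}
F(\bm x)\coloneqq\sum_t\frac{f_t}{x_t},\qquad
\Feas(B)\coloneqq\Big\{\bm x\in\mathbb R^T:\ x_0\ge\dots\ge x_{T-1}\ge1,\
\sum_tx_t\le B\Big\}.
\end{align*}
A Data Collection Strategy (DCS) with budget $B$ is an integer point $\bm n$ of
$\Feas(B)$, where $n_t$ is the number of trajectories that reveal $R_t$. Its
estimator is $\hat J_{\bm n}=\sum_t\gamma^t\bar R_t$, where $\bar R_t$ averages
the rewards observed at step $t$. For deterministic $\bm n$ and $t\le t'$, the
averages $\bar R_t$ and $\bar R_{t'}$ share $n_{t'}$ trajectories, so their
covariance is $\Cov(R_t,R_{t'})/n_t$. Hence $\Var[\hat J_{\bm n}]=F(\bm n)$. We
denote by $\bm n^*$ a minimizer of $F$ among the DCSs with budget $\Lambda$. For
an adaptively chosen DCS $\bm N$, the quantity $F(\bm N)$ is the error surrogate
that the theorem bounds.

\textbf{The RIDO Algorithm}~~The parameters are a robustness level $\beta$ and a
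mini-batch size $b\ge2T$, which is a multiple of $T$. There are $K=\Lambda/b$
rounds. Round $i$ computes a point $\bm X_i\in\Feas(b)$, rounds it to a DCS
$\bm N_i$, and collects the corresponding trajectories. The overall DCS is
$\bm N=\sum_{i=0}^{K-1}\bm N_i$. Round $0$ uses
$\bm X_0=\bm N_0=(b/T,\dots,b/T)$, and each round $i\ge1$ has three steps.
\begin{enumerate}
\item \emph{Estimation.} Let $S_{i,t}=\sum_{j=0}^{i-1}N_{j,t}$ be the number of
samples of $R_t$ available. Let $\hat\mu_{i,t}$ be their mean and
$\hat\sigma_{i,t}^2$ their unbiased sample variance. For $t<t'$, let
$\Empcov_i(R_t,R_{t'})$ be the mean of the $S_{i,t'}$ observed products
$R_tR_{t'}$, minus $\hat\mu_{i,t}\hat\mu_{i,t'}$. With the bonus
$C_{i,t}=\sqrt{2\log(\beta)/S_{i,t}}$,\footnote{The displayed bonus in
\citet{poiani2024} starts the sum at $j=1$, which leaves it undefined for $i=1$.
We follow their text and their Lemma~A.8, where the initial mini-batch is
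counted.} set
\begin{align*}
\hat f_{i,t}\coloneqq\gamma^{2t}(\hat\sigma_{i,t}+C_{i,t})^2
+2\sum_{t'>t}\gamma^{t+t'}\big(\Empcov_i(R_t,R_{t'})+3C_{i,t'}\big),
\qquad \hat F_i(\bm x)\coloneqq\sum_t\frac{\hat f_{i,t}}{x_t}.
\end{align*}
\item \emph{Optimization.} For each $y$ with $\hat f_{i,y}<0$, let $q(y)$ be the
first index after $y$ such that $\sum_{t=y}^{q(y)}\hat f_{i,t}\ge0$. The point
$\bm X_i$ minimizes $\hat F_i$ over $\Feas(b)$ under the \emph{grouping
constraints} $x_y=\dots=x_{q(y)}$, which serve to make the problem convex. Ties
are broken by a fixed rule. If some $q(y)$ does not exist, a fallback rule picks
a point of $\Feas(b)$; our analysis holds for any such rule.
\item \emph{Rounding.} Set $N_{i,t}=\lfloor X_{i,t}\rfloor+\bm1\{t<k\}$, where $k$
is the number of whole transitions lost by flooring. The proof of the theorem
uses only that $\bm N_i$ is a DCS with budget $b$ and that
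$N_{i,t}\ge\lfloor X_{i,t}\rfloor$.
\end{enumerate}

\section{Toward an Explicit Comparator}\label{sec:comparator}

In this section, we rewrite $F$ as a sum of non-negative terms. Consider the
\emph{tail variances}
\begin{align*}
V_t\coloneqq\Var\Big(\sum_{s\ge t}\gamma^sR_s\Big)=\sum_{s\ge t}f_s\ \ge\ 0 .
\end{align*}
With the convention $1/x_{-1}=0$, summation by parts gives
\begin{align}\label{eq:abel}
F(\bm x)=\sum_tV_t\Big(\frac1{x_t}-\frac1{x_{t-1}}\Big).
\end{align}
For a schedule, every summand is non-negative, and in particular
$F(\bm x)\ge V_0/x_0$. Thus the variance is a monotone function of the
\emph{increments} of $1/x_t$, although it is not monotone in the $x_t$. In
Example~\ref{exe:2}, the extra sample creates an increment $\frac12-\frac13$ at
$t=1$, where the tail variance is $\gamma^2/4$. Capping the sequence $1/x_t$, on
the other hand, enlarges no increment. This leads to our key lemma (proof in
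Appendix~\ref{app:main}).

\begin{restatable}[Explicit comparator]{lemma}{comparator}\label{lemma:comparator}
Let $\alpha=(b-T)/\Lambda$ and $g_t=\max\{1,\alpha n_t^*\}$. Then
$\bm g\in\Feas(b)$ and $F(\bm g)\le F(\bm n^*)/\alpha$.
\end{restatable}

The proof uses only that $\bm n^*\in\Feas(\Lambda)$. We never need to know what
an optimal schedule looks like, or how it changes with the budget.

\section{Theoretical Analysis of RIDO}\label{sec:analysis}

\subsection{Main Result}

We can now state the guarantee, with explicit constants.

\begin{restatable}{theorem}{mainthm}\label{theo:main}
Let $\delta\in(0,1)$, $b\ge2T$ and $\beta=6(T+T^2)\Lambda K/\delta$, and assume
$V_0=\sum_tf_t>0$. With probability at least $1-\delta$, the DCS $\bm N$ of RIDO
satisfies
\begin{align}\label{eq:main}
\sum_{t=0}^{T-1}\frac{f_t}{N_t}\le
\frac{2b}{b-T}\,\Var[\hat J_{\bm n^*}]
+\frac{2b}{\Lambda}\sum_{t:f_t<0}|f_t|
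+40H^2\Big(\frac b\Lambda\Big)^{3/2}\log\beta .
\end{align}
On the same event, if $\Lambda\ge b^3(40H^2\log(\beta)/V_0)^2$, then
\begin{align}\label{eq:main-O}
\sum_{t=0}^{T-1}\frac{f_t}{N_t}\le
5\,\Var[\hat J_{\bm n^*}]+\frac{2b}{\Lambda}\sum_{t:f_t<0}|f_t| .
\end{align}
\end{restatable}

Since $\log\beta$ grows logarithmically in $\Lambda$, the condition for
\eqref{eq:main-O} holds for all sufficiently large budgets. Hence
\eqref{eq:main-O} is the $\mathcal O(\cdot)$ bound of
\citet[Theorem~4.1]{poiani2024}, with an absolute constant. Their proof arrives
at \eqref{eq:main} with $192$ in place of $40$, and then absorbs the last term in
the same way. So we also recover their finite-budget inequality.

The argument is as follows. With high probability, $\hat F_i$ overestimates $F$ by
an amount of order $H^2\log(\beta)/\sqrt i$. Each $\bm X_i$ is then almost as good
as the comparator $\bm g$. The inequality between the harmonic and arithmetic
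means transfers this bound from the mini-batches to their sum.

\subsection{On the Negative Coefficients}\label{sec:negative}

\citet{poiani2024} ask whether the term $2bD/\Lambda$ comes from their analysis,
from the algorithm, or from the problem itself. Equation~\eqref{eq:abel} allows
us to trace it to the algorithm, and specifically to the reuse of the transitions
lost by flooring (proof in Appendix~\ref{app:extra}).

\begin{restatable}[Effect of the rounding rule]{proposition}{rounding}\label{prop:rounding}
Assume the hypotheses of Theorem~\ref{theo:main}.
\begin{enumerate}
\item[(i)] If the rounding step is replaced by $N_{i,t}=\lfloor X_{i,t}\rfloor$,
then, with probability at least $1-\delta$,
\begin{align*}
F(\bm N)\le\frac{2b}{b-T}\,\Var[\hat J_{\bm n^*}]
+20(b+2)H^2\Big(\frac b\Lambda\Big)^{3/2}\log\beta .
\end{align*}
\item[(ii)] Consider the original rounding step on Example~\ref{exe:2}, with
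$b=6$ and $\gamma\in(\frac12,1)$. Then $D=\frac{2\gamma-1}{4}$ and
$\Var[\hat J_{\bm n^*}]\le\frac{b(1-\gamma)^2}{8\Lambda}$. For all sufficiently
large $\Lambda$, we have $F(\bm N)\ge\frac{bD}{7\Lambda}$ with probability at
least $1-\delta$.
\end{enumerate}
\end{restatable}

Taking $\gamma$ close to $1$ in (ii) shows that the last term of
\eqref{eq:main-O} cannot be dropped, whichever absolute constant replaces $5$. By
(i), it can be dropped for large $\Lambda$ if the leftover transitions are
discarded.

\section{Related Works}\label{sec:related}

Optimistic estimates of standard deviations are an established tool in adaptive
MC; see \citet{carpentier2011} for stratified sampling. There, the strata are
independent, so the coefficients are non-negative as in Example~\ref{exe:1}, and
the sample sizes need not be ordered.

Ordered sampling frequencies arise for estimators truncated at a random time
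\citep{rhee2015,cui2018}. For these, \citet[Theorem~2.1 and
Equation~(3.2)]{kahale2019} writes the variance in the form \eqref{eq:abel}, with
survival probabilities in place of the $x_t$, and describes the optimal
truncation law through a lower convex hull. Thus \eqref{eq:abel} is the analogue
of a known identity, and the running minimum used in Appendix~\ref{app:extra} is
a coarse version of that hull.

The closest work is \citet{poiani2024}, which builds on the DCS formalism of
\citet{poiani2023}. We know of no proof of the theorem other than theirs. We keep
several of their ideas: that tail sums of the $f_t$ are variances, the choice of
concentration inequalities, the optimistic comparison within a round, and the
combination of rounds through harmonic means with a factor $2$ for rounding. The
difference lies in how a mini-batch is related to $\bm n^*$. They introduce the
minimizers of four problems, with budgets $b$, $b-T$, $K(b-T)$ and $\Lambda$, and
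connect them through a structural lemma, a sensitivity analysis and an error
decomposition (their Lemmas A.2, A.3, A.10, A.12 and part of A.11).
Lemma~\ref{lemma:comparator} replaces this whole construction. That grouping
preserves the minimizers is also their observation, and we prove it by a single
exchange step.

\section{Conclusions and Future Works}

We proved the guarantee of RIDO by comparing every mini-batch with one explicit
schedule, whose quality follows from writing the objective in terms of tail
variances. The same representation shows that the term due to negative
coefficients is a consequence of the rounding rule. As in the original theorem,
our bounds concern the surrogate $F(\bm N)$. Extending them to the mean squared
error, which also depends on the bias introduced by adaptive sampling, is a
natural next step.

\appendix

\section{Proofs and Derivations}

Section~\ref{app:main} contains the complete proof of Theorem~\ref{theo:main}.
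Section~\ref{app:extra} proves Proposition~\ref{prop:rounding}.

\subsection{Proof of Theorem~\ref{theo:main}}\label{app:main}

\subsubsection{Preliminaries}

We start with two deterministic facts.

\comparator*
\begin{proof}
The vector $\bm g$ is non-increasing, its entries are at least $1$, and their sum
is at most $T+\alpha\Lambda=b$. Let $u_t=1/(\alpha n_t^*)$ and $u_{-1}=0$. This
sequence is non-decreasing, and $1/g_t=\min\{1,u_t\}$. By \eqref{eq:abel} and
$V_t\ge0$,
\[
F(\bm g)=\sum_tV_t\big(\min\{1,u_t\}-\min\{1,u_{t-1}\}\big)
\le\sum_tV_t(u_t-u_{t-1})=\frac{F(\bm n^*)}{\alpha}.\qedhere
\]
\end{proof}

The second fact is needed only because RIDO imposes grouping constraints.

\begin{lemma}[Grouping preserves the minimizers]\label{lemma:grouping}
Let $\bm x$ minimize $\hat F_i$ over $\Feas(b)$. If $y<t$ and
$\sum_{s=y}^{t-1}\hat f_{i,s}<0$, then $x_{t-1}=x_t$. Consequently, if
$\hat f_{i,t}\ge f_t$ for all $t$, then $\bm X_i$ minimizes $\hat F_i$ over all of
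$\Feas(b)$.
\end{lemma}
\begin{proof}
Add $d=1/x_t-1/x_{t-1}\ge0$ to each of $1/x_y,\dots,1/x_{t-1}$. The reciprocals
remain non-decreasing, $x_{T-1}$ is unchanged and no $x_s$ grows, so the new point
lies in $\Feas(b)$. The objective changes by $d\sum_{s=y}^{t-1}\hat f_{i,s}$, and
minimality forces $d=0$.

If $\hat f_{i,t}\ge f_t$ for all $t$, then $\sum_{s\ge y}\hat f_{i,s}\ge V_y\ge0$,
so every $q(y)$ exists. A minimizer over the compact set $\Feas(b)$ exists, and it
satisfies the grouping constraints by the first claim applied to $y<t\le q(y)$.
These constraints therefore do not change the minimum.
\end{proof}

\subsubsection{RIDO analysis}

Consider $n\ge2$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ and variance
$\sigma^2$. Let $\hat\mu$ be their sample mean and $\hat\sigma^2$ their unbiased
sample variance. By \citet{hoeffding1963} and \citet[Theorem~10]{maurer2009},
respectively, for every $c>0$,
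\begin{align}\label{eq:conc}
\Prob(|\hat\mu-\mu|>c)\le2e^{-2nc^2},\qquad
\Prob(|\hat\sigma-\sigma|>c)\le2e^{-(n-1)c^2/2}.
\end{align}
From now on $\beta$ is as in Theorem~\ref{theo:main}, and for $i\ge0$ we set
\begin{align*}
\epsilon_i\coloneqq\frac{10H^2\log\beta}{\sqrt{i+1}},
\qquad\text{so that}\qquad
\sum_{i=0}^{K-1}\epsilon_i\le20H^2\sqrt K\log\beta .
\end{align*}

\begin{lemma}[Good event]\label{lemma:good}
With probability at least $1-\delta$, in every round $i\ge1$ we have
$\hat f_{i,t}\ge f_t$ for all $t$, and $\sum_t(\hat f_{i,t}-f_t)\le\epsilon_i$.
\end{lemma}
\begin{proof}
View the $j$-th trajectory as a prefix of $\omega_j$, where
$\omega_1,\omega_2,\dots$ are i.i.d.\ full reward vectors, and give length $T$ to
all trajectories after the algorithm stops. Fix $t$, and let $j_1<j_2<\cdots$
index the trajectories that reveal $R_t$. The event $\{j_k=j\}$ depends only on
$\omega_1,\dots,\omega_{j-1}$, so $\omega_{j_1},\omega_{j_2},\dots$ are again
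i.i.d.\ with the same law. (This is the optional skipping argument of
\citealp{doob1936}.)

For $2\le n\le\Lambda$, compute from $\omega_{j_1},\dots,\omega_{j_n}$ the sample
mean and standard deviation of $R_t$, and the sample means of $R_sR_t$ for $s<t$.
Let $c=\sqrt{2\log(\beta)/n}$. Each of these at most $T+1$ statistics misses its
population value by more than $c$ with probability at most $4/\beta$. Indeed, this
is impossible if $c\ge1$, and otherwise both bounds in \eqref{eq:conc} are at most
$2e^{c^2/2}/\beta\le4/\beta$. By a union bound over $t$ and $n$, no statistic
misses, except with probability $4(T+T^2)\Lambda/\beta\le\delta$.

On this event, take $n=S_{i,t}$ for each $t$. Since $\Var(R_t)\le1/4$, all means
lie in $[0,1]$, and $C_{i,t}\le C_{i,t'}$ for $t<t'$, we obtain
\begin{align*}
0&\le(\hat\sigma_{i,t}+C_{i,t})^2-\Var(R_t)\le2C_{i,t}+4C_{i,t}^2,\\
0&\le\Empcov_i(R_t,R_{t'})+3C_{i,t'}-\Cov(R_t,R_{t'})\le6C_{i,t'}.
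\end{align*}
We have $S_{i,t}\ge b/T+(i-1)\ge i+1$ and $\log\beta\ge2$, so both right-hand sides
are at most $10\log(\beta)/\sqrt{i+1}$. Multiply the two lines by $\gamma^{2t}$ and
$2\gamma^{t+t'}$, respectively, and sum. The weights add up to $H^2$, and both
claims follow.
\end{proof}

\mainthm*
\begin{proof}
Work on the event of Lemma~\ref{lemma:good}, and let $\bm g$ be the comparator of
Lemma~\ref{lemma:comparator}. For $i\ge1$,
\begin{align}\label{eq:round}
F(\bm X_i)\le\hat F_i(\bm X_i)\le\hat F_i(\bm g)\le F(\bm g)+\epsilon_i ,
\end{align}
where the middle step is Lemma~\ref{lemma:grouping} and the last uses $g_t\ge1$.
The bound $F(\bm X_i)\le F(\bm g)+\epsilon_i$ also holds for $i=0$, because
$F(\bm X_0)=V_0T/b\le H^2\le\epsilon_0$ and $F(\bm g)\ge0$.

The harmonic--arithmetic mean inequality and
$N_{i,t}\ge\lfloor X_{i,t}\rfloor\ge X_{i,t}/2$ give
\begin{align}\label{eq:means}
\frac1{N_t}\le\frac1{K^2}\sum_{i=0}^{K-1}\frac1{N_{i,t}}
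\le\frac2{K^2}\sum_{i=0}^{K-1}\frac1{X_{i,t}} .
\end{align}
We drop the negative terms of $F(\bm N)$, apply \eqref{eq:means} to the others, and
use $X_{i,t}\ge1$ and \eqref{eq:round}:
\begin{align*}
F(\bm N)\le\frac2{K^2}\sum_{i=0}^{K-1}\sum_{t:f_t\ge0}\frac{f_t}{X_{i,t}}
\le\frac2{K^2}\sum_{i=0}^{K-1}\big(F(\bm X_i)+D\big)
\le\frac{2F(\bm g)}{K}+\frac{2D}{K}+\frac{40H^2\log\beta}{K^{3/2}} .
\end{align*}
Since $K=\Lambda/b$ and $F(\bm g)\le\frac{\Lambda}{b-T}F(\bm n^*)$, this proves
\eqref{eq:main}. Finally, $2b/(b-T)\le4$, and under the condition on $\Lambda$ the
last term of \eqref{eq:main} is at most $V_0/\Lambda\le V_0/n_0^*\le F(\bm n^*)$.
This proves \eqref{eq:main-O}.
\end{proof}

\subsection{Additional Technical Details}\label{app:extra}

\rounding*
\begin{proof}
Everything in Section~\ref{app:main} holds for both rounding rules. We work on the
event of Lemma~\ref{lemma:good}.

\emph{(i)} Let $W_t=\min_{y\le t}V_y$ and $W_T=0$, and define
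\begin{align*}
G(\bm x)\coloneqq\sum_tW_t\Big(\frac1{x_t}-\frac1{x_{t-1}}\Big)
=\sum_t\frac{W_t-W_{t+1}}{x_t}.
\end{align*}
The first expression shows that $G\le F$ on schedules. The second has
non-negative coefficients, so \eqref{eq:means} and \eqref{eq:round} give
\begin{align*}
G(\bm N)\le\frac2{K^2}\sum_iG(\bm X_i)
\le\frac{2F(\bm g)}K+\frac2{K^2}\sum_i\epsilon_i .
\end{align*}
Suppose that $N_{i,t-1}>N_{i,t}$. With plain flooring, this forces $i\ge1$ and
$X_{i,t-1}>X_{i,t}$. By Lemmas~\ref{lemma:grouping} and~\ref{lemma:good}, for every
$y<t$ we have $0\le\sum_{s=y}^{t-1}\hat f_{i,s}\le V_y-V_t+\epsilon_i$. Hence
$V_t-W_t\le\epsilon_i$. Since $V_0=W_0$, $N_t\ge K$ and $N_{i,0}\le b$,
\begin{align*}
F(\bm N)-G(\bm N)
=\sum_i\sum_{t\ge1}(V_t-W_t)\frac{N_{i,t-1}-N_{i,t}}{N_{t-1}N_t}
\le\frac b{K^2}\sum_i\epsilon_i .
\end{align*}
Adding the last two displays and applying Lemma~\ref{lemma:comparator} proves (i).

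\emph{(ii)} Here $(f_0,f_1,f_2)=(\frac{1-2\gamma}4,\frac{\gamma^2}4,0)$. Thus
$D=\frac{2\gamma-1}4$, $V_0=\frac{(1-\gamma)^2}4$ and $V_1=\frac{\gamma^2}4\ge D$.
The DCS $(2K,2K,2K)$ shows that $F(\bm n^*)\le V_0/(2K)$, which is the stated bound
on the variance.

Consider a round $i\ge1$ with $\epsilon_i<\min\{D,V_0/2\}$. Then $\hat f_{i,0}<0$,
so $\bm X_i=(x,x,z)$. Its objective value is $A/x+B/z$, where
$A=\hat f_{i,0}+\hat f_{i,1}\ge V_0$ and $B=\hat f_{i,2}\le\epsilon_i<A/2$. As
$A>0$, the budget is exhausted, so $x=(6-z)/2$ and $z$ minimizes $2A/(6-z)+B/z$ over
$[1,2]$. The derivative at $z=2$ is $A/8-B/4>0$, whence $z<2$ and $2<x\le5/2$.
Flooring gives $(2,2,1)$, and the leftover transition gives $\bm N_i=(3,2,1)$.

For fixed $\gamma$ and $\delta$, this covers all but $\mathcal O(\log^2\beta)=o(K)$
rounds. Therefore $\bm N/K\to(3,2,1)$ as $\Lambda\to\infty$, uniformly on the good
event. By \eqref{eq:abel}, $KF(\bm N)\to V_0/3+V_1/6\ge D/6$, which proves (ii).
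\end{proof}

\end{document}
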